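\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Risk}{\mathscr R}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\de}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Exponentially long plateaus in two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks often fit the simple part of a target first and the rest later. For a single-index target with a nonzero linear component, the first phase already reveals the hidden direction. Layer-wise algorithms then finish in a time that does not depend on the dimension $d$, and simultaneous training of both layers is widely expected to do as well.

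We prove that it can be exponentially slower. Take a sigmoidal activation and a smooth, increasing, nonlinear odd link that is convex on the positive half-line, such as $z^3$. For every ratio of the two learning rates, the infinite-width gradient flow approaches the best linear predictor and stays near it for a time $e^{\Theta(d)}$. At finite width $m$, the plateau lasts at least a power of $\min(m,d)$. With an arbitrarily small fixed weight decay, online SGD on any sufficiently wide erf network, with unconstrained weights and trainable biases, stays worse than the linear predictor for $e^d$ steps. This holds on an open set of targets containing a monotone teacher with two neurons. The cause is that fitting the linear component gives the neurons an orientation that is wrong for the higher components, and the dynamics preserves it.
\end{abstract}

\tableofcontents

\section{Introduction}

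Three expectations guide the theory of wide networks whose target depends on a few directions of a high-dimensional input.
\begin{enumerate}
\item \emph{Learning is incremental.} Components of increasing degree are fitted in turn, with plateaus in between \cite{BMZ,GM}.
\item \emph{Easy components help.} Once a low-degree term has revealed a direction, higher-degree terms in that direction cost no further power of the dimension \cite{AAM22,AAM23}.
\item \emph{Width helps.} With enough neurons, some are well placed to reduce any residual, so gradient flow avoids bad local minima \cite{CB}.
\end{enumerate}
A single-index target with a nonzero linear component should be the most favorable case for all three. Berthier, Montanari and Zhou \cite{BMZ} studied it with both layers trained together. They proposed a \emph{canonical learning order}, in which the length of each plateau is independent of $d$, and showed that it implies learning from $O(d)$ samples. They also expected this order to break down when a Hermite coefficient of the link vanishes. In a simplified model, they found that neurons with an unfavorable sign return to the equator.

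We show that this sign effect can stop the full dynamics for an exponentially long time.

\paragraph{Result \#1: Infinite width.} Under a concavity condition, satisfied by $\tanh$ and the link $z^3$, the flow of \cite{BMZ} converges to the best linear predictor for every ratio of learning rates (Theorem~\ref{thm:limit}). In finite dimension it leaves this predictor after a time between $e^{cd}$ and $e^{Cd}$ (Theorem~\ref{thm:exp}). If the first layer is frozen at any positive time, the same network learns the whole target in a time independent of $d$.

\paragraph{Result \#2: Finite width.} Gradient flow on $m\le e^{cd}$ neurons stays on the plateau for a time at least polynomial in $\min(m,d)$ (Theorem~\ref{thm:width}).

\paragraph{Result \#3: Stochastic gradient descent.} The obstruction survives free norms, trainable biases, label noise and small perturbations of the target. Let $\sigma(z)=\operatorname{erf}(z/\sqrt2)$ and
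\begin{equation}\label{eq:teacher}
y=2\sigma(\ip{u_*}{x})-\sigma(2\ip{u_*}{x}).
\end{equation}
For any small fixed weight decay and all large $m,d$, online SGD stays worse than the linear predictor for $e^d$ steps (Theorem~\ref{thm:sgd}). There is no upper bound on the width.

\medskip
The mechanism is the same in each case. While the linear term is fitted, the output weight of each neuron and its overlap with the hidden direction acquire the same sign. Such a neuron is negatively correlated with the nonlinear part of the target. It then loses its overlap faster than its output weight can change sign. The main work is to show that this remains true as the overlaps shrink and the forces maintaining the signs tend to zero.

Section~\ref{sec:setting} gives the setting and Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:limit} to~\ref{sec:sgd} state the results, and Section~\ref{sec:disc} describes their limits. The proofs are in the appendices.

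\paragraph{Notations.} We write $\|\cdot\|$ for the Gaussian $L^2$ norm and $|\cdot|$ for the Euclidean norm. The normalized Hermite polynomials are $\He_k$, and $\varphi_k,\sigma_k$ are the Hermite coefficients of $\varphi,\sigma$. The pair $(G,G_s)$ is standard Gaussian with correlation $s$. Positive constants $c,C$ may change from line to line. They never depend on $m$, $d$ or $t$.

\section{Setting and the linear plateau}\label{sec:setting}

We use the model of \cite{BMZ}. The data are
\[
x\sim\mathsf N(0,I_d),\qquad z=\ip{u_*}{x},\qquad y=\varphi(z),\qquad u_*\in\mathbb S^{d-1}.
\]
With $\sigma_u(x)=\sigma(\ip ux)$, the network and its risk are
\[
f=\int a(\omega)\,\sigma_{u(\omega)}\de\rho(\omega),\qquad \Risk(f)=\tfrac12\E\,(y-f(x))^2 .
\]
At width $m$, the measure $\rho$ is uniform on $\{1,\dots,m\}$, and the pairs $(a,u)$ start i.i.d.\ from $\mathrm P_A\otimes\mathrm{Unif}(\mathbb S^{d-1})$. At infinite width, this product measure is the initial law of $(a,u)$ under $\rho$. Gradient flow with learning rate ratio $\varepsilon>0$ is
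\begin{equation}\label{eq:gf}
\varepsilon\dot a=\ip{y-f_t}{\sigma_u},\qquad \dot u=a\,(I_d-uu^\top)\nabla_u\ip{y-f_t}{\sigma_u}.
\end{equation}
Set
\[
V(s)=\E\,\varphi(G)\sigma(G_s)=\sum_k\varphi_k\sigma_ks^k,\qquad U(s)=\E\,\sigma(G)\sigma(G_s)=\sum_k\sigma_k^2s^k .
\]
Until Section~\ref{sec:sgd}, we assume the following.
\begin{description}
\item[A1.] $\mathrm P_A$ is symmetric, supported on $[-M,M]$, and not concentrated at $0$.
\item[A2.] $\sigma$ and all its derivatives belong to $L^2$. The link $\varphi\in L^2$ is odd.
\item[A3.] $V'(0)>0$, and $V''(s)\le-\kappa s$ on $[0,1]$ for some $\kappa>0$.
\end{description}
By A2, $U$ and $V$ are smooth on $[-1,1]$, and \eqref{eq:gf} has a unique global solution. Condition A3 is open among odd links in $L^2$.

\begin{remark}\label{rem:examples}
For any activation satisfying A2 with $\sigma_1\sigma_3\ne0$, A3 holds for every cubic $\varphi_1\He_1+\varphi_3\He_3$ with $\varphi_1\sigma_1>0>\varphi_3\sigma_3$.

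There is also a criterion in terms of shape. Let $\sigma$ be odd and increasing with $\sigma''<0$ on $(0,\infty)$, as are $\tanh$ and $\operatorname{erf}$. Let $\varphi\in C^2$ be odd, increasing, nonlinear and convex on $(0,\infty)$, with $\varphi''\in L^2$. Then $V'(0)=\E\varphi'(G)\,\E\sigma'(G)>0$. For $s\in(0,1]$ we have $V''(s)=\E\,\varphi''(G)\sigma''(G_s)<0$, because, given their absolute values, $G$ and $G_s$ are more likely to agree in sign than to disagree. Finally $V'''(0)=\E[G\varphi''(G)]\,\E[G\sigma''(G)]<0$. Hence A3 holds.
\end{remark}

The best linear predictor is $f_\lin=\varphi_1z$, with risk $\Risk_\lin=\frac12\sum_{k\ge3}\varphi_k^2>0$.

\begin{definition}
For $\delta,T>0$, the \emph{exit time from the linear plateau} is
\[
\tau(\delta,T)=\inf\{t\ge T:\ \|f_t-f_\lin\|\ge\delta\}.
\]
\end{definition}
The risk is nonincreasing along the flow. Hence, if $\tau>T$, it is at least $\Risk_\lin-\delta\|\varphi\|$ on all of $[0,\tau]$.

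\section{Further related work}\label{sec:related}

The starting points of this paper are Theorem 1(c) and Appendix E.3 of \cite{BMZ}. Both concern a simplified flow with one Hermite component. Our monotone quantity adapts the conservation law used for that flow, a relative of the balancedness identity of \cite{DHL}. Gerbelot and Mourrat \cite{GM} proved the predicted time scales for the constant and linear components when all Hermite coefficients are positive, and analyzed the onset of the quadratic phase. Loss of alignment during training was studied by Montanari and Urbani \cite{MU} as an effect of overfitting, and by Imai, Nishiyama and Imaizumi \cite{INI} through a reduced fast--slow system for the alignment and the output weight.

The information exponent \cite{BGJ} and the leap complexity \cite{AAM22,AAM23} measure the cost of finding the hidden directions. Both equal one for our targets, so lower bounds based on them, such as the single-index bound of \cite{BS}, give nothing beyond order $d$ samples. Positive results for unknown links often train the layers in stages \cite{Ba,BBSS}. Unmodified dynamics have been analyzed for particular activations and targets in \cite{Mah,GWB,ZXDF}.

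Global convergence theorems for mean-field training \cite{CB,PPP} rely on neurons that reach an escape region, and do not bound the time this takes. We use the same idea for our upper bound. Mei, Montanari and Nguyen \cite{MMN} gave an example in which SGD fails for a specially designed activation. Wojtowytsch and E \cite{WE} proved slow convergence for targets that are hard to approximate with bounded weights. The target \eqref{eq:teacher} has no such difficulty.

Local minima made of duplicated neurons go back to \cite{FA}, and spurious minima in teacher--student problems are constructed in \cite{SS,ZBGL}. These results do not show that random initialization leads to such minima. The closest dynamical results are those of Holzm\"uller and Steinwart \cite{HS} and of Boursier and Flammarion \cite{BF}. They show that wide ReLU networks can end at a linear regression fit on particular data sets, by exploiting the location of the ReLU kinks at zero-bias or small initialization. Here the activation is smooth, the data are Gaussian, and the weights have the standard mean-field size.

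\section{The large-network limit}\label{sec:limit}

\subsection{Reduction to two variables per neuron}

Let $m=\infty$ and $s=\ip u{u_*}$. The flow is invariant under rotations fixing $u_*$. As shown in \cite[Appendix B.5]{BMZ}, it therefore reduces to
\begin{equation}\label{eq:red}
\varepsilon\dot a=P_t(s),\qquad \dot s=a(1-s^2)P_t'(s),\qquad P_t(s)=V(s)-\int a'\,U_d(s,s')\de\rho .
\end{equation}
Here $(a',s')$ are the coordinates of the neuron being integrated,
\[
U_d(s,s')=\E\,U\Big(ss'+\sqrt{(1-s^2)(1-s'^2)}\,B_d\Big),
\]
and $B_d$ is one coordinate of a uniform point of $\mathbb S^{d-2}$. Write $F_k=\int as^k\de\rho$, so that $\E[f\mid z]=\sum_k\sigma_kF_k\He_k(z)$. The case $d=\infty$ means $B_d=0$, $s(0)=0$ and $f=\sum_k\sigma_kF_k\He_k(z)$. This is the flow studied in \cite{BMZ,GM}.

Put $W(s)=V'(0)s-V(s)$. By A3, $\kappa s^2/6\le W(s)/s\le Cs^2$. Since $\ip{y-f_\lin}{\sigma_u}=-W(s)$, at every width we have
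\begin{equation}\label{eq:risk}
\Risk(f)=\Risk_\lin+\tfrac12\|f-f_\lin\|^2+\int aW(s)\de\rho .
\end{equation}
A network can thus beat the linear predictor only by using neurons with $as<0$.

\subsection{An invariant cone}

\begin{thm}[The limiting flow learns only the linear component]\label{thm:limit}
Assume A1--A3, and let $\varepsilon>0$ and $m=d=\infty$. Then $as\ge0$ for every neuron at all times. As $t\to\infty$,
\[
\Risk(f_t)\downarrow\Risk_\lin,\qquad \|f_t-f_\lin\|\to0,\qquad \int s^2\de\rho\to0,\qquad \int|a|\de\rho\to\infty .
\]
\end{thm}

The features produced by this flow are nevertheless sufficient to learn the target.

\begin{proposition}\label{prop:freeze}
In the setting of Theorem~\ref{thm:limit}, suppose that the support of $\mathrm P_A$ contains an interval around $0$, and that $\sigma_k\neq0$ whenever $\varphi_k\ne0$. If the first layer is frozen at any time $t_0>0$, then $\Risk(f_t)\to0$.
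\end{proposition}

Both statements are proved in Appendix~\ref{app:inf}.

\section{The length of the plateau}\label{sec:length}

In finite dimension, half of the neurons start with $as<0$. Their initial overlaps, of order $d^{-1/2}$, cannot simply be neglected, since the overlaps in the limiting flow tend to zero. We show that almost all neurons lie in a neighborhood of the cone $\{as\ge0\}$ that shrinks fast enough.

\begin{thm}[Exponential plateau]\label{thm:exp}
Assume A1--A3, and let $\varepsilon>0$ and $m=\infty$. For every sufficiently small $\delta>0$ there are $T,c,C>0$ such that, for all large $d$,
\[
e^{cd}\le\tau(\delta,T)\le e^{Cd}.
\]
\end{thm}

\begin{thm}[Finite width]\label{thm:width}
Assume A1--A3 with $\sigma$ odd, and let $\varepsilon>0$. For every sufficiently small $\delta>0$ there are $T,c>0$ such that, as $m,d\to\infty$ with $m\le e^{cd}$,
\[
\mathbb P\big(\tau(\delta,T)\ge(m\wedge d)^{1/40}\big)\to1 .
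\]
\end{thm}

The proofs are in Appendices~\ref{app:inf} and~\ref{app:width}. The exponent $1/40$ has not been optimized.

\begin{remark}
For $\sigma=\tanh$, $\varphi(z)=z^3$ and uniform $\mathrm P_A$, we can compare three regimes. In the kernel regime, a cubic is fitted on the time scale $d^3$ \cite{GMY}. If the first layer is trained briefly and then frozen, any fixed accuracy is reached in time $O(1)$ for large $d$, by Proposition~\ref{prop:freeze} and continuity in $d$ on bounded time intervals. If both layers keep moving, the time is at least $e^{cd}$.
\end{remark}

\section{Stochastic gradient descent and unconstrained weights}\label{sec:sgd}

We now remove the norm constraint and add biases. Fix $\sigma(t)=\operatorname{erf}(t/\sqrt2)$. For $\theta=(a,w,b)\in\R^{d+2}$, let $\Phi(\theta;x)=a\,\sigma(\ip wx+b)$. Online SGD with step size $\eta$ and weight decay $\lambda$ is
\begin{equation}\label{eq:sgd}
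\theta_i^{k+1}=(1-\eta\lambda)\theta_i^k+\eta\,\big(y_k-f^k(x_k)\big)\nabla_\theta\Phi(\theta_i^k;x_k),\qquad f^k=\frac1m\sum_{i=1}^m\Phi(\theta_i^k),
\end{equation}
where the $(x_k,y_k)$ are independent copies of $(x,y)$, with $x\sim\mathsf N(0,I_d)$. The following assumptions involve a tolerance $\gamma>0$.
\begin{description}
\item[B1.] The variables $a_i^0\sim\mathrm P_A$ and $w_i^0\sim\mathsf N(0,I_d/d)$ are independent, and $|b_i^0|\le\gamma$. The law $\mathrm P_A$ is supported on $[-M,M]$ and has no atom at $0$.
\item[B2.] The link $\varphi\in L^2$ is odd. The function $V_\circ(s)=\E\,\varphi(G)\operatorname{sign}(G_s)$ satisfies $V_\circ'(0)>0$, $V_\circ'''(0)<0$, and $V_\circ''<0$ on $(0,1)$.
\item[B3.] $\E y^2\le M^2$, $|y|\le L$ for some $L\ge1$, and $\|\E[y\mid x]-\varphi(z)\|\le\gamma$.
\end{description}
The actual regression function need not be odd or single-index. We still write $f_\lin=\varphi_1z$.

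\begin{thm}[SGD fails at every large width]\label{thm:sgd}
Fix $\varphi$, $\mathrm P_A$, $M$ and $\lambda\in(0,V_\circ'(0))$. There are $\gamma,c,C>0$, independent of $L$, such that the following holds under B1--B3. If $m,d\ge C$ and $\eta\le\gamma/(L^2d)$, then with probability at least $1-Ce^{-c(m\wedge d)}$,
\[
\Risk(f^k)\ge\Risk(f_\lin)+c\qquad\text{for all }k\le\exp\Big(\frac{\gamma}{L^2\eta}\Big).
\]
In particular, this holds for all $k\le e^d$.
\end{thm}

The proof is in Appendix~\ref{app:sgd}.

\begin{remark}
The teacher \eqref{eq:teacher} is bounded and increasing, and
\[
V_\circ(s)=\frac2\pi\Big[2\arcsin\frac{s}{\sqrt2}-\arcsin\frac{2s}{\sqrt5}\Big].
\]
For odd $k$, the coefficient of $s^k$ has the sign of $4-(8/5)^k$. This is positive for $k=1$ and negative for $k\ge3$, so B2 holds. For every $m\ge2$, the teacher is represented exactly with bounded parameters. Global minimizers of the regularized objective $\Risk+\frac\lambda{2m}\sum_i|\theta_i|^2$ therefore have risk $O(\lambda)$, whereas SGD stays above $\Risk_\lin$, which does not depend on $\lambda$.
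\end{remark}

\begin{remark}
The links in the shape criterion of Remark~\ref{rem:examples} satisfy B2. Indeed, for $0<r<1$, $V_\circ(r\,\cdot)$ is the function $V$ of the activation $\sigma(r\,\cdot/\sqrt{1-r^2})$. So do all cubics $\varphi_1\He_1+\varphi_3\He_3$ with $\varphi_1,\varphi_3>0$.

For such a cubic, clip the labels at $L=\log^3d$. Each label is altered with probability at most $e^{-c\log^2d}$. Hence, for $\eta\le\gamma/(d\log^6d)$, SGD on the unclipped labels also fails for more than polynomially many steps. The leap conjecture \cite[Conjecture 1]{AAM23} predicts $\widetilde O(d)$ steps for almost every such cubic. It is stated without weight decay. Theorem~\ref{thm:sgd} shows that its prediction fails for this network under arbitrarily small fixed weight decay.
\end{remark}

\section{Discussion}\label{sec:disc}

\paragraph{The role of signs.} The information exponent and the leap depend only on which Hermite coefficients vanish. Our results show that this information does not give a polynomial bound on the time needed by joint training. The obstruction comes from the signs of the products $\varphi_k\sigma_k$, and it acts after the hidden direction has been found.

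\paragraph{The role of $\varepsilon$.} A fast second layer is often regarded as a continuous version of layer-wise training. Theorem~\ref{thm:limit} and Proposition~\ref{prop:freeze} separate the two for every $\varepsilon>0$. Our links have $\varphi_2=0$, so they confirm the failure anticipated in \cite{BMZ}. They do not decide the canonical learning order for links with no vanishing coefficient.

\paragraph{What is not proved.} At finite width and without weight decay, our lower bound is only polynomial. We do not know whether finite-width effects end the plateau in polynomial time. Theorem~\ref{thm:sgd} uses identities specific to erf. It does not cover small widths or random initial biases of order one. Such biases reverse the sign of $\sigma_1\sigma_3$ for some neurons, and may well remove the obstruction.

\appendix

\section{A shrinking neighborhood of the cone}\label{app:cone}

Replacing $(a,\sigma)$ by $(\sqrt\varepsilon\,a,\sigma/\sqrt\varepsilon)$ preserves $f$ and A1--A3, and turns $\varepsilon$ into $1$. We therefore take $\varepsilon=1$ in Appendices~\ref{app:cone} to~\ref{app:width}.

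Since $\ip{\sigma_u}{\sigma_{u'}}=U(\ip u{u'})$, the map $u\mapsto\sigma_u$ from the sphere to $L^2$ is smooth, with derivatives bounded independently of $d$. Since the risk is nonincreasing,
\begin{equation}\label{eq:apriori}
\|f_t\|\le C,\qquad |F_1|\le C,\qquad |a|\le C(1+t).
\end{equation}
In this appendix $m=\infty$. Then $f_0=0$ and
\begin{equation}\label{eq:diss}
-\frac{\mathrm d}{\mathrm dt}\Risk(f_t)=\int\big[P_t(s)^2+a^2(1-s^2)P_t'(s)^2\big]\de\rho .
\end{equation}
By A1, A2 and uniqueness, the law of $(a,s)$ is invariant under $(a,s)\mapsto(-a,-s)$. In \eqref{eq:red} we may thus replace $U_d$ by
\[
K_d(s,s')=\tfrac12\big[U_d(s,s')-U_d(s,-s')\big],
\]
which is odd in each variable. In particular $P=P_t$ is odd. Define
\[
p(t)=P_t'(0),\qquad I(t)=\int_0^tp(t')\de t',\qquad N(t)=\int(as)_-\de\rho .
\]

\begin{lem}\label{lem:concave}
There are $n_0,C_0>0$ such that, if $d\le\infty$ is large and $N\le n_0$, then $|p|\le C_0$ and, for $s\in(0,1]$,
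\begin{equation}\label{eq:concave}
P''(s)\le-\frac\kappa2s,\qquad P(s)-sP'(s)\ge\frac\kappa6s^3,\qquad p-C_0s^2\le P'(s)\le\frac{P(s)}s\le p-\frac\kappa{12}s^2 .
\end{equation}
Moreover, $p=V'(0)-\int aJ(s)\de\rho$ for a time-independent odd function $J$ with $\sigma_1^2/2\le J'\le2\sigma_1^2$.
\end{lem}

\begin{proof}
Extend $U$ smoothly to $\R$. A smooth even function is a smooth function of the square of its argument. Hence $H(r,q)=\frac12[U(r+\sqrt q)+U(r-\sqrt q)]$ is smooth for $q\ge0$. We have
\[
U_d(s,s')=\E\,H\big(ss',(1-s^2)(1-s'^2)B_d^2\big),\qquad \E B_d^2=\frac1{d-1}.
\]
It follows that $\|K_d-K_\infty\|_{C^4}\le C/d$, where $K_\infty(s,s')=\sum_{k\text{ odd}}\sigma_k^2(ss')^k$. This gives the claim on $J(s')=\partial_sK_d(0,s')$.

By oddness, $|\partial_s^2(K_d-K_\infty)|\le C|ss'|/d$. Also $0\le\partial_s^2K_\infty/(ss')\le C$. Since $\int|as|\de\rho=F_1+2N\le C$, we obtain $|p|\le C$ and
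\[
-Cs\le P''(s)\le(-\kappa+CN+C/d)\,s .
\]
Take $n_0$ small and integrate, using $P(0)=0$.
\end{proof}

We now change variables to
\[
v=\operatorname{sign}(s)\sqrt{-\log(1-s^2)},\qquad \chi=s/v\in[1-s^2,1].
\]
The dynamics becomes
\begin{equation}\label{eq:av}
\dot a=P(s),\qquad\dot v=a\chi P'(s),\qquad\text{so that}\qquad \frac{\mathrm d}{\mathrm dt}(a^2-v^2)=2a\big(P(s)-sP'(s)\big).
\end{equation}

\begin{proposition}\label{prop:cone}
For every sufficiently small $\zeta_0>0$, the following holds for all large $d\le\infty$ and all $t\le e^{\zeta_0^2d/24}$. We have $p(t)>0$ and $N(t)\le C\zeta_0$, with $C$ independent of $\zeta_0$. Every neuron with $|v(0)|<\zeta_0$ satisfies $|a|\le M+I$ and
\begin{equation}\label{eq:barrier}
\min(-\zeta,\,a-2\zeta)<v<\max(\zeta,\,a+2\zeta),\qquad \zeta(t)=\frac{\zeta_0}{(1+I(t)/8)^2}.
\end{equation}
\end{proposition}

\begin{proof}
Call a neuron good if $|v(0)|<\zeta_0$. By concentration on the sphere, the other neurons have mass at most $2e^{-\zeta_0^2d/8}$. By \eqref{eq:apriori}, their contribution to $\int(1+a^2)\de\rho$ tends to zero as $d\to\infty$, uniformly on the time range considered. For $d=\infty$, all neurons are good.

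Let $c_1\le V'(0)/2$ be a positive constant, chosen in Step 3 independently of $\zeta_0$. Work on the maximal initial interval on which
\begin{equation}\label{eq:boot}
N\le n_0,\qquad p\ge\tfrac12c_1(1+I)^{-3}.
\end{equation}
Both inequalities are strict at time zero, where $p=V'(0)$. We will improve both, which proves the proposition by continuity. On this interval Lemma~\ref{lem:concave} applies, and
\[
-p\zeta/4\le\dot\zeta\le0,\qquad \zeta^2\le(C\zeta_0^2/c_1)\,p,\qquad \chi P'(s)\ge p-Cs^2 .
\]
In particular, $\zeta^2/p$ is as small as we wish when $\zeta_0$ is small.

\emph{Step 1: the barrier.} By symmetry, it suffices to prove the upper bound in \eqref{eq:barrier}. It holds initially. At a first contact time, at least one of two cases occurs.

If $v=\zeta$ and $a\le-\zeta$, then $0<s\le\zeta$ and $\chi P'(s)\ge p/2$. Thus
\[
\frac{\mathrm d}{\mathrm dt}(v-\zeta)\le-\frac{p\zeta}2+\frac{p\zeta}4=-\frac{p\zeta}4 .
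\]
If $v=a+2\zeta$ and $a\ge-\zeta$, then $s>0$. Using $v\chi=s$, we get
\[
\dot a-\dot v=(P-sP')+2\zeta\chi P'\ge\frac\kappa6s^3+2\zeta p-2C\zeta s^2\ge2\zeta p-C'\zeta^3\ge\zeta p .
\]
Thus $\frac{\mathrm d}{\mathrm dt}(v-a-2\zeta)\le-p\zeta/2$.

At the corner $a=-\zeta$, both inequalities hold. In every case $\min(v-\zeta,\,v-a-2\zeta)$ was positive just before the contact time, a contradiction.

\emph{Step 2: the bound on $N$.} By \eqref{eq:barrier}, a good neuron with $as<0$ has $|s|\le2\zeta$. For such a neuron $P(s)/s\ge0$, so $|a|$ is nonincreasing. If $as\ge0$, then \eqref{eq:concave} gives $\frac{\mathrm d}{\mathrm dt}|a|\le p$ whenever $a\ne0$. Hence $|a|\le M+I$ for good neurons, and
\[
N\le2\zeta(M+I)+o(1)\le C\zeta_0\le n_0/2 .
\]

\emph{Step 3: the bound on $p$.} Let $Q=\int[s^4+a^2s^2(1-s^2)]\de\rho$. Lemma~\ref{lem:concave} and Step 2 give
\[
\dot p=-\int\big[P(s)J(s)+a^2(1-s^2)P'(s)J'(s)\big]\de\rho\ge cQ-Cp\,(1+I)^2 .
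\]
Suppose that $p\le V'(0)/2$. Then $\int aJ(s)\de\rho\ge V'(0)/2$, so the integral of $|as|$ over good neurons is at least a constant $c>0$. Splitting according to whether $s^2\le1/2$ yields
\[
c\le\sqrt{2Q}+4(M+I)Q,\qquad\text{and hence}\qquad Q\ge c'/(1+I).
\]
We can therefore choose $c_1$ so that $\dot p\ge c/(1+I)$ whenever $p\le c_1(1+I)^{-3}$. This threshold is nonincreasing, and $p$ starts above it. Thus $p\ge c_1(1+I)^{-3}$.
\end{proof}

\begin{remark}\label{rem:robust}
Since $I\le Ct$, the inequalities in Step 1 have margin at least $c\zeta_0(1+t)^{-5}$. The inequality in Step 3 has margin at least $c(1+t)^{-1}$. Suppose that we add errors of size $o((1+t)^{-5})$, uniformly in $t$, to the equations for $a$ and $v$, while \eqref{eq:apriori} remains true. The resulting error in $\dot p$ is $o((1+t)^{-4})$. The proof is therefore unchanged, with $M+1$ in place of $M$. It also allows $p(0)=V'(0)+o(1)$. If $\sigma$ is odd, then $U_\infty=K_\infty$, and the law of $(a,s)$ need not be symmetric.
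\end{remark}

\section{Proofs for infinite width}\label{app:inf}

\subsection{Proof of Theorem~\ref{thm:limit}}

Apply Proposition~\ref{prop:cone} with $d=\infty$ and let $\zeta_0\to0$. We obtain $p>0$, $as\ge0$ and $|s|\le|v|\le|a|$ at all times. The even moments $F_k$ vanish, and $0\le F_k\le F_3$ for odd $k\ge3$.

By \eqref{eq:diss} and Cauchy--Schwarz, for $t\ge t_0$,
\[
\int(a(t)-a(t_0))^2\de\rho\le(t-t_0)\big(\Risk(f_{t_0})-\Risk(f_t)\big).
\]
The risk converges, so $\int a^2\de\rho=o(t)$. On the other hand, \eqref{eq:concave} and \eqref{eq:av} give
\[
\frac{\mathrm d}{\mathrm dt}\int(a^2-v^2)\de\rho\ge\frac\kappa3F_3,\qquad \frac{\mathrm d}{\mathrm dt}\int a^2\de\rho\ge2pF_1-2C_0F_3 .
\]
The time averages of the nonnegative quantities $F_3$ and $pF_1$ thus tend to zero. Since $p=\sigma_1(\varphi_1-\sigma_1F_1)$, there is a sequence $t_j\to\infty$ along which $f_{t_j}\to0$ or $f_{t_j}\to f_\lin$. The first case is impossible, because $f_0=0$ and the risk strictly decreases at time zero. Hence $\Risk(f_t)\downarrow\Risk_\lin$.

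Now \eqref{eq:risk} gives $f_t\to f_\lin$ and $F_3\to0$. The remaining claims follow from $\int s^4\de\rho\le F_3$, from $F_1\to\varphi_1/\sigma_1>0$, and from H\"older's inequality $F_1^3\le(\int|a|\de\rho)^2F_3$. \qed

\subsection{Proof of Proposition~\ref{prop:freeze}}

If $a(0)>0$, then $a^2-v^2$ is nondecreasing, so $a$ stays positive. Since $\dot s=ap>0$ whenever $s=0$, we get $s(t_0)>0$. Moreover, $s(t_0)$ is a continuous function of $a(0)$ that vanishes at $0$. The support of its law therefore contains an interval.

After time $t_0$, the residual $r_k=\varphi_k-\sigma_kF_k$ solves $\dot r=-\mathsf Kr$ on the subspace of $\ell^2$ indexed by $\{k:\sigma_k\ne0\}$. Here $\mathsf K$ is bounded and self-adjoint, with
\[
\ip r{\mathsf Kr}=\int\Big(\sum_k\sigma_kr_ks^k\Big)^2\de\rho .
\]
A power series vanishing on an interval is zero, so $\mathsf K$ is nonnegative and injective. The spectral theorem gives $r(t)\to0$. \qed

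\subsection{Proof of Theorem~\ref{thm:exp}}

\emph{Lower bound.} By Theorem~\ref{thm:limit}, choose $T$ so that the flow with $d=\infty$ has risk at most $\Risk_\lin+\delta^2/8$ at time $T$. As $d\to\infty$, we have $K_d\to K_\infty$ in $C^2$ and $s(0)\to0$ in $L^2(\rho)$. Gr\"onwall's inequality on $[0,T]$ then gives $\Risk(f_T)\le\Risk_\lin+\delta^2/4$ for large $d$. By \eqref{eq:risk} and Proposition~\ref{prop:cone}, for $T\le t\le e^{\zeta_0^2d/24}$,
\begin{equation}\label{eq:stay}
\tfrac12\|f_t-f_\lin\|^2\le\Risk(f_T)-\Risk_\lin+CN(t)\le\delta^2/4+C\zeta_0<\delta^2/2,
\end{equation}
provided $\zeta_0$ is small.

\emph{Upper bound.} Let $g\in L^2$ be invariant under rotations fixing $u_*$. Along a great circle through $u_*$, the function $\ip g{\sigma_u}$ is even in the angle and has second derivative at most $C\|g\|$. As a function of $s\in[0,1]$, it therefore has $C^1$ norm at most $C\|g\|$.

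Taking $g=y-f_t$ shows that $|P_t'|\le C$ on $[0,1]$. Taking $g=f_\lin-f_t$ shows that $\|P_t+W\|_{C^1[0,1]}\le C\delta$ for $t\in[T,\tau)$. For small $\delta$, A3 now gives
\[
P_t\le-\kappa/100\quad\text{and}\quad P_t'<0\qquad\text{on }[1/2,1],\quad t\in[T,\tau).
\]
Let $T'=T+100\,C(1+T)/\kappa$, with $C$ as in \eqref{eq:apriori}. For large $d$ we have $T'<\tau$. While $s\ge0$, we have $\frac{\mathrm d}{\mathrm dt}(1-s)\le C(1+t)(1-s)$. So there is $\beta>0$, independent of $d$, such that every neuron with $s(0)\ge1-\beta$ keeps $s\ge1/2$ until $T'$. By then it has $a\le0$.

The set $\{a\le0,\ s\ge1/2\}$ is invariant until $\tau$. These neurons have mass at least $e^{-Cd}$, the measure of a fixed spherical cap. By \eqref{eq:diss},
\[
\Risk(f_0)\ge(\tau-T)(\kappa/100)^2e^{-Cd},
\]
which is the required bound. \qed

\section{Proof of Theorem~\ref{thm:width}}\label{app:width}

Take $T$ and $\zeta_0$ as in the lower bound above, $c=\zeta_0^2/24$, and $n=m\wedge d$. Write $u=su_*+\sqrt{1-s^2}\,e$, where $e\perp u_*$ is a unit vector with initial value $e^0$. With probability tending to one, the following hold:
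\begin{itemize}
\item all neurons have $|v(0)|<\zeta_0$, by a union bound;
\item the empirical law of $(a(0),s(0))$ is within $o(1)$ of $\mathrm P_A\otimes\delta_0$ in Wasserstein distance;
\item $m^{-2}\sum_{i,j}|\ip{e_i^0}{e_j^0}|\le Cn^{-1/2}$, by Chebyshev's inequality, since the terms with $i<j$ are pairwise independent.
\end{itemize}
Let $g=f-\E[f\mid z]$ and $P(s)=V(s)-\int a'U(ss')\de\rho$. The flow \eqref{eq:gf} reads
\begin{equation}\label{eq:finite}
\dot a=P(s)-\ip g{\sigma_u},\qquad \dot s=a(1-s^2)\big(P'(s)-\ip g{\partial_s\sigma_u}\big),\qquad \dot e=-\frac{a\,\ip g{\nabla_e\sigma_u}}{1-s^2},
\end{equation}
where $\nabla_e$ is the spherical gradient. Define
\[
D=\int|e-e^0|^2\de\rho,\qquad \Lambda=a\,(e-e^0)\cdot\nabla_e\sigma_u\in L^2 .
\]
Note that $\|\Lambda\|\le C|a|\,|e-e^0|$.

Replacing each $e$ by $e^0$ does not change $\E[f\mid z]$. The resulting network differs from $\E[f\mid z]$ by a function whose squared norm is at most
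\[
C(1+t)^2m^{-2}\sum_{i,j}|\ip{e_i^0}{e_j^0}|\le C(1+t)^2n^{-1/2}.
\]
A Taylor expansion in $e$ therefore gives
\begin{equation}\label{eq:taylor}
\Big\|g-\int\Lambda\de\rho\Big\|\le C(1+t)\big(D+n^{-1/4}\big).
\end{equation}

Let $\bar s\in(1/2,1)$ be the overlap corresponding to $v=M+C_0T+3$. Let $t_*$ be the first time at which $t=n^{1/40}$, or $\max_i|s_i|=\bar s$, or $D=n^{-2/5}$. Constants may now depend on $\bar s$.

\emph{Step 1: the network stays on the plateau.} On $[0,t_*]$, \eqref{eq:taylor} gives $\|g\|\le C(1+t)n^{-1/5}$. The terms containing $g$ in the equations for $a$ and $v$ are thus at most
\[
C(1+t)^2n^{-1/5}=o\big((1+t)^{-5}\big).
\]
By Remark~\ref{rem:robust}, Proposition~\ref{prop:cone} and \eqref{eq:concave} apply. If $t_*\ge T$, Gr\"onwall's inequality shows that $\Risk(f_T)$ is within $o(1)$ of its value for $m=d=\infty$. Hence \eqref{eq:stay} holds on $[T,t_*]$.

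\emph{Step 2: no overlap reaches $\bar s$.} Before $T$, \eqref{eq:barrier} gives $|v|\le|a|+2\zeta\le M+C_0T+2$. After $T$, we have $p\le|\sigma_1|\delta$, so $P'(\bar s)\le-\kappa/100$ for small $\delta$. A neuron at $s=\bar s$ has $a\ge v-2\zeta\ge1$, and hence $\dot s<0$. The case $s=-\bar s$ is symmetric.

\emph{Step 3: the bound on $D$.} Let $h=h(t)$ be the zero of $P'$ in $[0,\bar s]$, or $h=\bar s$ if there is none. Since $P''(s)\le-\kappa s/2$,
\[
\Big|\frac1{1-s^2}-\frac1{1-h^2}\Big|\le C|s^2-h^2|\le C|P'(s)|\qquad\text{for }|s|\le\bar s .
\]
Put $\Gamma=\int a^2P'(s)^2\de\rho$. By \eqref{eq:finite}, \eqref{eq:taylor} and Cauchy--Schwarz,
\begin{align*}
\tfrac12\dot D=-\int\frac{\ip g\Lambda}{1-s^2}\de\rho
&\le-\frac{\|g\|^2}{1-h^2}+C\|g\|\Big((1+t)n^{-1/4}+\sqrt{\Gamma D}\Big)\\
&\le C(1+t)^2n^{-1/2}+C\,\Gamma D .
\end{align*}
The growth rate $\Gamma$ is controlled by the decrease of the risk:
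\[
\Gamma\le C\int\dot s^2\de\rho+C(1+t)^2\|g\|^2\le-C\frac{\mathrm d}{\mathrm dt}\Risk(f_t)+C(1+t)^4n^{-2/5}.
\]
Thus $\int_0^{t_*}\Gamma\de t\le C$. Gr\"onwall's inequality gives $D\le C(1+t)^3n^{-1/2}\le Cn^{-17/40}$, which is less than $n^{-2/5}$ for large $n$. We conclude that $t_*=n^{1/40}$, and Step 1 proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

Constants may now depend on $\lambda$, but not on $L$. Since $\Phi(-\theta)=\Phi(\theta)$, we may flip neurons and assume that $a_i^0>0$. For $r\in L^2$, let
\[
\Psi_r(\theta)=\ip r{\Phi(\theta)}-\frac\lambda2|\theta|^2 .
\]
The derivatives of $\sigma$ are bounded. Hence $\theta\mapsto\Phi(\theta)\in L^2$ and its first three derivatives have norm at most $C(1+|a|)$, uniformly in $d$. In particular, $\nabla\Psi_r(\theta)$ is Lipschitz in $(r,\theta)$ when $\|r\|$ and $|a|$ are bounded.

\subsection{The limiting flow}

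Write $w=\alpha u_*+\xi e$, with $e\perp u_*$ a unit vector, and set $S=\alpha^2+\xi^2$ and $s=\alpha/\sqrt{1+S}$. Consider the flow
\begin{equation}\label{eq:limflow}
\dot\theta=\nabla\Psi_{\varphi-\bar f_t}(\theta),\qquad \bar f_t=\int\E[\Phi(\theta)\mid z]\de\rho,
\end{equation}
started from $a\sim\mathrm P_A$ and $(\alpha,\xi,b)=(0,1,0)$. The direction $e$ does not move. By oddness, $b$ stays zero and $\bar f_t$ stays odd. We use $\sigma(t)=\E\operatorname{sign}(t+G)$ and $\E\operatorname{sign}(G)\operatorname{sign}(G_s)=\frac2\pi\arcsin s$. They give
\[
\ip{\varphi-\bar f_t}{\Phi(\theta)}=aP_t(s),\qquad P_t(s)=V_\circ(s)-\frac2\pi\int a'\arcsin(ss')\de\rho .
\]
The flow is therefore independent of $d$:
\begin{equation}\label{eq:free}
\dot a=P-\lambda a,\qquad \dot\alpha=\frac{a(1-s^2)P'}{\sqrt{1+S}}-\lambda\alpha,\qquad \dot\xi=-\frac{as\xi P'}{1+S}-\lambda\xi .
\end{equation}
It is the gradient flow of $\frac12\|\varphi-\bar f\|^2+\frac\lambda2\int|\theta|^2\de\rho$, so $\|\bar f_t\|\le C$. Weight decay then bounds $|a|$, and in turn $|w|$, uniformly over neurons and time. In particular, $|s|\le\bar s$ for some $\bar s<1$. By B2, $V_\circ''(s)\le-\kappa s$ on $[0,\bar s]$ for some $\kappa>0$.

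Equations \eqref{eq:free} imply
\begin{equation}\label{eq:S}
\dot S=\frac{2asP'}{1+S}-2\lambda S,\qquad \frac{\mathrm d}{\mathrm dt}\big(\log\xi^2+S\big)=-2\lambda(1+S).
\end{equation}
Hence $\xi^2\le e^{1-2\lambda t}$.

\begin{lem}\label{lem:quadrant}
For all $t>0$, every neuron has $a>0$ and $\alpha>0$, and $P_t''(s)\le-\kappa s$ on $[0,\bar s]$. There is $c_*>0$ such that $\frac12\|\varphi-\bar f_t\|^2\ge\Risk_\lin+c_*$ for all $t\ge0$.
\end{lem}

\begin{proof}
Let $[0,t_*)$ be the maximal interval on which $p=P_t'(0)>0$ and $P_t$ is concave on $[0,\bar s]$. It is nonempty, because $P_0=V_\circ$ and $P_t''(s)/s$ is jointly continuous.

For a given neuron, define $X>0$ by $\log X+X=\log\xi^2+S$. Then $X\le S$, with equality at time zero. Set
\[
H=a^2-\tfrac12(1+S)^2+\tfrac12(1+X)^2\le a^2 .
\]
By \eqref{eq:S}, $(1+X)\dot X=-2\lambda(1+S)X$. Therefore
\[
\dot H=2a(P-sP')-2\lambda\big[a^2-(1+S)(S-X)\big]\ge2a(P-sP')-2\lambda H .
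\]
While $a,\alpha\ge0$ and $t<t_*$, concavity gives $P-sP'\ge0$. Thus $a^2\ge H\ge a(0)^2e^{-2\lambda t}$, and $a$ cannot vanish. Moreover, $\dot\alpha>0$ whenever $\alpha=0$ and $a>0$. So $a,\alpha>0$ on $(0,t_*)$.

Since $\arcsin$ is convex on $[0,1)$, it follows that $P_t''\le V_\circ''\le-\kappa s$ up to and including $t_*$. If $t_*<\infty$, we must then have $p(t_*)=0$. At that time $P,P'\le0$ on $[0,\bar s]$, so
\[
\frac{\mathrm d}{\mathrm dt}(as)=sP+a^2|\nabla_ws|^2P'-\lambda as\Big(1+\frac1{1+S}\Big)\le-\lambda as .
\]
As $p=V_\circ'(0)-\frac2\pi F_1$, this gives $\dot p(t_*)\ge\lambda V_\circ'(0)>0$, a contradiction. Hence $t_*=\infty$.

Finally, \eqref{eq:risk} holds with $V_\circ$ in place of $V$. It yields
\[
\tfrac12\|\varphi-\bar f_t\|^2-\Risk_\lin\ge\tfrac12\big(\varphi_1-\sqrt{2/\pi}\,F_1\big)^2+\tfrac\kappa6F_3 .
\]
The weights $a$ are bounded, so $F_3\ge cF_1^3$ by H\"older's inequality. Since $\varphi_1>0$, the right side is bounded away from zero.
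\end{proof}

\begin{lem}\label{lem:trap}
There are a point $\theta_*=(a_*,\alpha_*u_*,0)$ and times $t_j\to\infty$ such that $\theta(t_j)\to\theta_*$ in $\rho$-probability. Let $f_\circ=\Phi(\theta_*)$ and $\Psi_*=\Psi_{\varphi-f_\circ}$. There are $\mu,\varrho>0$, independent of $d$, such that $\nabla^2\Psi_*\preceq-\mu I_{d+2}$ on the ball of radius $\varrho$ around $\theta_*$.
\end{lem}

\begin{proof}
The dissipation $\int|\dot\theta|^2\de\rho$ is integrable in time and has bounded derivative. It therefore tends to zero. Consider any weak limit of the law of $(a,\alpha,\xi)$ along times $t_j\to\infty$, with corresponding limit $P_*$ of $P_t$. Put $g(\alpha)=P_*(\alpha/\sqrt{1+\alpha^2})$. The limiting law is supported on points with
\[
\xi=0,\qquad a,\alpha\ge0,\qquad \lambda a=g(\alpha),\qquad \lambda\alpha=ag'(\alpha).
\]
Apart from the origin, such a point has $a,\alpha,g'(\alpha)>0$ and
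\begin{equation}\label{eq:crit}
g'(\alpha)\,\frac{g(\alpha)}\alpha=\lambda^2 .
\end{equation}
We have $g'=(1-s^2)^{3/2}P_*'(s)$, and $P_*''<0$ on $(0,\bar s]$. So the set of $\alpha>0$ with $s\le\bar s$ and $g'>0$ is an initial interval, on which $g''<0$. On this interval, the left side of \eqref{eq:crit} decreases strictly from $P_*'(0)^2$. There is thus at most one nonzero solution, and none unless $P_*'(0)>\lambda$.

If $P_*'(0)\le\lambda$, all the mass is at the origin. Then $P_*'(0)=V_\circ'(0)>\lambda$, a contradiction. This applies to every limit, so $\liminf_{t\to\infty}p(t)>\lambda$.

By \eqref{eq:free} and the uniform decay of $\xi$, there are now $c,c'>0$ such that, at all large times,
\[
\frac{\mathrm d}{\mathrm dt}(a+\alpha)\ge c\,(a+\alpha)\qquad\text{whenever }a+\alpha\le c' .
\]
Each neuron has $a,\alpha>0$, so it eventually satisfies $a+\alpha\ge c'$ forever. Hence a limiting law has no mass at the origin, and is a point mass at some $\theta_*$. Fix one such limit.

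For this limit, $g(\alpha)=\E[r(z)\sigma(\alpha z)]$, where $r=\varphi-f_\circ$ is odd. By parity, the Hessian of $\Psi_*$ at $\theta_*$ has no mixed terms between $(a,\alpha)$, the component of $w$ orthogonal to $u_*$, and $b$. In the variables $(a,\alpha)$, it equals
\[
\begin{pmatrix}-\lambda&g'(\alpha_*)\\ g'(\alpha_*)&a_*g''(\alpha_*)-\lambda\end{pmatrix}.
\]
This is negative definite, because $g''(\alpha_*)<0$ and $g'(\alpha_*)^2<g'(\alpha_*)g(\alpha_*)/\alpha_*=\lambda^2$. In every remaining unit direction, the identity $\sigma''(t)=-t\sigma'(t)$ gives the second derivative
\[
a_*\E[r(z)\sigma''(\alpha_*z)]-\lambda=-a_*\alpha_*g'(\alpha_*)-\lambda=-\lambda(1+\alpha_*^2).
\]
The bound on the third derivative of $\Phi$ completes the proof.
\end{proof}

\subsection{The noise in SGD}

We choose constants in the following order. First take $q>0$ small. By Lemma~\ref{lem:trap}, choose $T$ with $\rho(|\theta(T)-\theta_*|>q)\le q$. Then take $\iota\le q$ small in terms of $q$ and $T$. Finally, take $\gamma\le\iota/2$ small. Let $n=\exp(\gamma/(L^2\eta))\ge e^d$, and set
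\[
B=1+\sup_t\|\bar f_t\|,\qquad A=M+(M+B)/\lambda+1 .
\]
Define $A_0=M$ and $A_{k+1}=(1-\eta\lambda)A_k+\eta|y_k-f^k(x_k)|$. Since $|\sigma|\le1$, we have $|a_i^k|\le A_k$ for every $i$. Let $k_*$ be the first $k$ with $A_k>A$ or $\|f^k\|>B$.

With $\bar y=\E[y\mid x]$, write \eqref{eq:sgd} as
\[
\theta_i^{k+1}=\theta_i^k+\eta\nabla\Psi_{\bar y-f^k}(\theta_i^k)+\eta\Delta_i^k,
\]
where the $\Delta_i^k$ are martingale differences. Set
\[
Z_i^0=0,\qquad Z_i^{k+1}=(1-\eta\lambda)Z_i^k+\eta\Delta_i^k\mathbf 1_{k<k_*},\qquad \tilde\theta_i^k=\theta_i^k-Z_i^k .
\]
For $k<k_*$ we have $|y_k-f^k(x_k)|\le L+A$. Each one-dimensional projection of $\Delta_i^k$ is therefore conditionally sub-Gaussian with variance proxy $CL^2$. Each projection of $Z_i^k$ then has variance proxy $CL^2\eta$. A $1/2$-net of the sphere and a union bound give, for small $\gamma$,
\[
\mathbb P\Big(\max_{k\le n}|Z_i^k|>\iota\Big)\le n\,5^{d+2}\exp\Big(-\frac{c\iota^2}{L^2\eta}\Big)\le\frac1n .
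\]
By Markov's inequality, except with probability $2/(\iota n)$, this event occurs for at most $\iota m/2$ neurons.

For $k<k_*$, the conditional mean of $|y_k-f^k(x_k)|$ is at most $M+B$. The same martingale bound shows that, except with probability $1/n$, we have $A_k\le A$ for all $k\le k_*\wedge n$.

Let $\bar\theta_i(t)$ be the trajectory of \eqref{eq:limflow} that starts from $(a_i^0,e_i,0)$, where $e_i$ is the direction of the component of $w_i^0$ orthogonal to $u_*$. These trajectories are i.i.d. By the arcsine formula, $\ip{\Phi(\bar\theta_i)}{\Phi(\bar\theta_j)}$ differs by $O(|\ip{e_i}{e_j}|)$ from the inner product of the conditional expectations given $z$. Hence
\[
\E\Big\|\frac1m\sum_i\Phi(\bar\theta_i(t))-\bar f_t\Big\|^2\le C\big(m^{-1}+d^{-1/2}\big).
\]
The norm on the left is Lipschitz in $t$, and changes by at most $C/m$ when one neuron is resampled. Apply the bounded differences inequality on a finite grid of times, and Hoeffding's inequality to the counts below. For large $m,d$, except with probability $Ce^{-cm}$:
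\begin{itemize}
\item this norm is at most $\iota$ for all $t\le T$;
\item at most $\iota m/2$ neurons have $|\theta_i^0-\bar\theta_i(0)|>\iota$;
\item at most $2qm$ neurons have $|\bar\theta_i(T)-\theta_*|>q$.
\end{itemize}
We work on the intersection of all these events. The rest of the argument is deterministic.

\subsection{Entering and remaining in the trap}

In this subsection, the constants $C$ do not depend on $q$, $T$ or $\iota$. Let $\mathcal G$ be the set of neurons with $\max_{k\le n}|Z_i^k|\le\iota$ and $|\theta_i^0-\bar\theta_i(0)|\le\iota$. Its complement has at most $\iota m$ elements. For $i\in\mathcal G$ and $k<k_*\wedge n$, B3 gives
\begin{equation}\label{eq:gd}
\tilde\theta_i^{k+1}=\tilde\theta_i^k+\eta\big[\nabla\Psi_{\varphi-f^k}(\tilde\theta_i^k)+O(\iota)\big].
\end{equation}

\emph{Step 1: up to time $T$.} Let $k_0=\lfloor T/\eta\rfloor$ and $E_k=\max_{i\in\mathcal G}|\tilde\theta_i^k-\bar\theta_i(k\eta)|$. Every neuron, including those outside $\mathcal G$, has $\|\Phi(\theta_i^k)\|\le A$. Up to step $k_0\wedge k_*\wedge n$, we therefore have
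\[
\|f^k-\bar f_{k\eta}\|\le C(E_k+\iota),\qquad E_{k+1}\le E_k+C\eta(E_k+\iota+\eta).
\]
Thus $E_k\le Ce^{CT}\iota$. For small $\iota$, this gives $\|f^k-\bar f_{k\eta}\|\le q$ on this range.

\emph{Step 2: after time $T$.} Suppose that $k_0\le k_*\wedge n$. Let $\mathcal G'$ consist of the $i\in\mathcal G$ with $|\bar\theta_i(T)-\theta_*|\le q$. Its complement has at most $3qm$ elements. Put
\[
h_i^k=\tilde\theta_i^k-\theta_*,\qquad D_k=\frac1m\sum_{i\in\mathcal G'}|h_i^k|^2,\qquad \Lambda_k=\frac1m\sum_{i\in\mathcal G'}h_i^k\cdot\nabla\Phi(\tilde\theta_i^k).
\]
By Step 1, $|h_i^{k_0}|\le2q$ for $i\in\mathcal G'$. Suppose that $|h_i^k|\le\varrho$ for all $i\in\mathcal G'$. Taylor expansion gives
\begin{equation}\label{eq:lin}
\|f^k-f_\circ-\Lambda_k\|\le C(D_k+q).
\end{equation}
By \eqref{eq:gd}, $h_i^{k+1}=h_i^k+\eta G_i^k$, where
\[
G_i^k=\nabla\Psi_*(\tilde\theta_i^k)-\ip{f^k-f_\circ}{\nabla\Phi(\tilde\theta_i^k)}+O(q),\qquad |G_i^k|\le C\big(|h_i^k|+\sqrt{D_k}+q\big).
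\]
Since $\nabla\Psi_*(\theta_*)=0$, Lemma~\ref{lem:trap} and \eqref{eq:lin} give
\begin{align*}
\frac1m\sum_{i\in\mathcal G'}h_i^k\cdot G_i^k
&\le-\mu D_k-\ip{f^k-f_\circ}{\Lambda_k}+Cq\sqrt{D_k}\\
&\le-\mu D_k+C(D_k+q)^2+Cq\sqrt{D_k}\ \le\ -\frac\mu2D_k+Cq^2 .
\end{align*}
The last inequality uses $D_k\le\varrho^2$, with $\varrho$ decreased beforehand if necessary. For small $\eta$, we obtain
\[
D_{k+1}\le(1-\eta\mu/2)D_k+C\eta q^2 .
\]
Hence $D_k\le Cq^2$ as long as the neurons of $\mathcal G'$ stay in the ball, and \eqref{eq:lin} gives $\|f^k-f_\circ\|\le Cq$. Applying Lemma~\ref{lem:trap} to each neuron separately now yields
\[
|h_i^{k+1}|\le(1-\eta\mu)|h_i^k|+C\eta q .
\]
Thus $|h_i^{k+1}|\le Cq<\varrho$ for small $q$. By induction, these bounds hold up to step $k_*\wedge n$.

\emph{Step 3: conclusion.} For every $k\le k_*\wedge n$, the function $f^k$ lies within $Cq$ of the closure of $\{\bar f_t:t\ge0\}$, which contains $f_\circ$. For small $q$ this gives $\|f^k\|\le B$. Since also $A_k\le A$, we conclude that $k_*>n$. By Lemma~\ref{lem:quadrant} and B3, for every $k\le n$,
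\[
\Risk(f^k)-\Risk(f_\lin)=\tfrac12\|\bar y-f^k\|^2-\tfrac12\|\bar y-f_\lin\|^2\ge c_*-Cq\ge c_*/2 .
\]
This proves the theorem. \qed

\end{document}
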